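# When Is In-Context Learning Bayesian? The Minimax Bayes Gap and Its Cascade of Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how closely a learner pretrained on $N$ prompts of length $p$ can approach the Bayes-optimal in-context predictor. Tasks come from an unknown mixture of $T$ unknown families of smooth functions, each of covering dimension $r$. With few prompts, pretraining does not improve the worst-case rate. In an intermediate window, the Bayes Gap depends only on the number of tokens per family. Past an explicit threshold, the gap falls below the worst-case Posterior Variance, and the token count no longer determines it. It then passes through a cascade of power laws, arbitrarily many for smooth tasks of high dimension, each produced by a higher moment of the task prior. The lower bounds hold for every learner. The upper bounds are attained by next-token empirical risk minimization over a finite class of polynomial-size uniform-attention models. The same model loses only a multiplicative factor under a bounded shift of the input distribution.

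## 1 Introduction

A pretrained language model can solve a new task from examples in its prompt (Brown et al., 2020). A leading explanation of this in-context learning (ICL) is that pretraining supplies a prior over tasks, and the forward pass computes a posterior prediction (Xie et al., 2022). The prior has to be learned from finitely many finite prompts, so this explanation has a statistical cost.

Wakayama and Suzuki (2025) study that cost through the identity
$$\text{ICL risk}=\text{Bayes Gap}+\text{Posterior Variance}.$$
For inputs of dimension $d$, they state a Bayes Gap bound of order $(pN)^{-2\alpha/(2\alpha+d+1)}+N^{-1}$. It assumes that the Bayes predictor itself is $\alpha$-Hölder in the prompt, uniformly in the context length. They also propose replacing their finite count of task types by a covering number. Three questions remain. What is the best possible Bayes Gap under assumptions on the tasks alone? When is $pN$ the relevant sample size? How much pretraining makes the gap smaller than the Bayesian uncertainty?

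We answer these questions for mixtures of $T$ families of $\alpha$-Hölder tasks, each of covering dimension $r$. Write $s=d/\alpha$ and $n=N/T$.

1. **The minimax Bayes Gap (Theorem 3.1).** We prove matching upper and lower bounds. The token law $(pn)^{-2/(2+r+s)}$ is sharp exactly in the window $p^{r/(2+s)}\le n\le p^{(r+s)/2}$. Beyond it, there is one new power law for every integer $q\ge1$ with $(1-s/r)_+^q>s/2$, followed by a final law proportional to $n^{-2/(2+s)}$.

2. **The threshold for Bayesian behavior (Theorem 3.2).** The minimax gap drops below the worst-case Posterior Variance at $N=Tp^{(r+s)/2}$, up to logarithms.

3. **Multiplicative stability under input shift (Theorem 3.3).** If test inputs have density at most $B$, the bound grows by a factor $O(B)$ for contexts of length up to about $p/B$. There is no additive penalty.

Section 2 describes the model and the learner, Section 3 states the results, and Section 4 discusses their limits. The appendices contain all proofs.

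**Related Work**

*(A) Rates for ICL.* Jeon et al. (2024) give information-theoretic bounds for Bayesian learners. Ma et al. (2025) show that the Bayes Gap of large Transformers can be made arbitrarily small. Kim et al. (2024), Ching et al. (2026) and Anato et al. (2026) prove minimax results for the total risk over smoothness classes. A lower bound on total risk does not determine the Bayes Gap once the Posterior Variance dominates. That regime is our main subject.

*(B) Low-dimensional task families.* Raventós et al. (2023) observe a task-diversity threshold empirically. The closest model to ours is that of Shi et al. (2026), who measure task families by $L^2$ covering numbers and predict by a softmax over anchor tasks. For noiseless labels and $\alpha\le1$, they bound the total risk by $p^{-1/3}+(p^2/N)^{2/(2+r+3s)}$, up to logarithms. Our first two phases rest on familiar counting arguments and have analogues in functional data analysis and graphon estimation (Cai and Yuan, 2011; Gao et al., 2015). To our knowledge, the later phases have no such precedent.

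*(C) Mixtures and empirical Bayes.* The Bayes Gap is an empirical Bayes regret. Polyanskiy and Wu (2021) obtain sharp regret bounds in scalar models. Doss et al. (2023) cover finite Gaussian mixtures through low-rank moment tensors, and we build on this idea. We also use Maurey's sampling lemma (Pisier, 1981), multiscale covers of convex hulls (Carl et al., 1999), likelihood inequalities (Barron and Cover, 1991; Wong and Shen, 1995), and the entropy form of Fano's method (Yang and Barron, 1999). The new ingredients are a recursion for tensor ranks across scales and a family of priors that attains it.

## 2 Problem Setup

### 2.1 Meta-Learning with Unknown Task Families

Fix $\alpha,r>0$, $d\in\mathbb N$ and $A\ge1$. Let $\mathcal F$ be the unit ball of the Hölder space $C^\alpha([0,1]^d)$, so that $|f|\le1$ on $\mathcal F$.

**Definition 2.1 (Task mixtures).** A closed set $F\subset\mathcal F$ is an *$r$-dimensional family* if, for every $\epsilon\in(0,1]$, it contains an $\epsilon$-net in the supremum norm with at most $A\epsilon^{-r}$ elements. The class $\Pi_T$ consists of all priors supported on a union of $T$ such families.

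The families, their weights and the distributions within them are unknown. Families may overlap, and type labels are not observed.

**Definition 2.2 (Prompts).** Draw $f\sim\pi$. For $t=1,\dots,p+1$, independently draw $x_t$ uniformly from $[0,1]^d$ and $\xi_t\sim\mathcal N(0,1)$, and set $y_t=f(x_t)+\xi_t$. Let $\mathsf P_\pi$ be the law of these $p+1$ examples, and write $P^k=(x_1,y_1,\dots,x_k,y_k,x_{k+1})$.

The pretraining data are $N$ independent draws from $\mathsf P_\pi$. Throughout, $p\ge2$, $1\le T\le N$, and
$$s=d/\alpha,\qquad n=N/T,\qquad \Lambda=\log(3pN).$$
Constants $c,C>0$ depend only on $(\alpha,d,r,A)$. We write $u\lessapprox v$ if $u\le C\Lambda^Cv$, and $u\approx v$ if this holds in both directions.

### 2.2 Transformer Architecture

For $a\in(0,1]$, partition $[0,1]^d$ into order $a^{-s}$ equal dyadic cubes, refining the partition as $a$ decreases. Rounding Taylor coefficients gives a finite set $\mathcal G(a)$ of piecewise polynomials of degree at most $\alpha$, bounded by $2$, such that
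$$\sup_{f\in\mathcal F}\min_{g\in\mathcal G(a)}\|f-g\|_\infty\le a,\qquad \log|\mathcal G(a)|\le Ca^{-s}\log(2/a).$$
We take $\mathcal G(a)$ to be a product set over the cubes.

Let $\phi(x,y)\in\mathbb R^m$ list, for each cube $I$, the features $1_I(x)x^\beta$ with $|\beta|\le2\alpha$ and $1_I(x)x^\beta y$ with $|\beta|\le\alpha$. Then $m\le Ca^{-s}$. Every piecewise polynomial $g$ of degree at most $\alpha$ on this partition satisfies $yg(x)-g(x)^2/2=\langle\vartheta_g,\phi(x,y)\rangle$ for some vector $\vartheta_g$.

**Definition 2.3 (Uniform attention with a softmax decoder).** For a finitely supported distribution $\mu$ on such functions, called *prototypes*, set
$$M_\mu(P^k)=\sum_g \operatorname{softmax}_g\Big(\log\mu(g)+k\Big\langle\vartheta_g,\frac1k\sum_{t\le k}\phi(x_t,y_t)\Big\rangle\Big)\,g(x_{k+1}).$$
The predictive density $\mathsf p_\mu(\cdot\mid P^k)$ mixes the laws $\mathcal N(g(x_{k+1}),1)$ with the same weights. At $k=0$ the weights are $\mu$.

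Every model also has a fixed fallback for unseen tasks. Put
$$\bar a=p^{-1/(2+s)},\qquad \zeta=\Lambda\bar a^{-s},\qquad \mu^+=(1-e^{-\zeta})\mu+e^{-\zeta}\,\mathrm{Unif}(\mathcal G(\bar a)).$$
The sum over the fallback factorizes across cubes, so it can be evaluated in time polynomial in $p$.

### 2.3 Risk and Training

For a prior $\pi$, the Bayes predictor is $M_\pi(P^k)=\mathbb E_\pi[f(x_{k+1})\mid P^k]$. This agrees with Definition 2.3. As in Wakayama and Suzuki (2025), the ICL risk and the Bayes Gap are
$$R^\pi(M)=\frac1p\sum_{k=1}^p\mathbb E_\pi\big(M(P^k)-f(x_{k+1})\big)^2,\qquad R^\pi_{\rm BG}(M)=\frac1p\sum_{k=1}^p\mathbb E_\pi\big(M(P^k)-M_\pi(P^k)\big)^2.$$
They satisfy $R^\pi(M)=R^\pi_{\rm BG}(M)+R^\pi_{\rm PV}$, where $R^\pi_{\rm PV}=R^\pi(M_\pi)$ is the Posterior Variance.

Given a finite candidate set $\mathcal C$, we minimize the next-token log loss:
$$\hat\mu\in\arg\min_{\mu\in\mathcal C}\ \sum_{j=1}^N\sum_{k=0}^p-\log\mathsf p_{\mu^+}(y_{j,k+1}\mid P_j^k),\qquad \widehat M=M_{\hat\mu^+}.\tag{1}$$

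## 3 Risk Analysis of In-Context Learning

### 3.1 Bayes Gap: The Minimax Rate

Define
$$\lambda=(1-s/r)_+,\qquad \bar q=\#\{q\ge1:\lambda^q>s/2\},\qquad e_q=r+2\sum_{i=0}^{q-1}\lambda^i,$$
with the convention $\lambda^0=1$. For $0\le q\le\bar q$, put
$$h_q=e_q+r+s+2,\qquad \nu_q=\frac{h_q}{2\lambda^q}-q-1-\frac r2,$$
and let
$$\gamma=\frac r2-1+\frac s2\sum_{q=1}^{\bar q}\Big(1-\frac{s}{2\lambda^q}\Big).$$
The breakpoints satisfy $(r+s)/2=\nu_0<\dots<\nu_{\bar q}$. The rate $\Psi=\Psi(n,p)$ is the following continuous function.

| Phase | Prompts per family | $\Psi(n,p)$ |
|---|---|---|
| No transfer | $n\le p^{r/(2+s)}$ | $p^{-2/(2+s)}$ |
| Token law | $p^{r/(2+s)}<n\le p^{\nu_0}$ | $(pn)^{-2/(2+r+s)}$ |
| Cascade, $q=1,\dots,\bar q$ | $p^{\nu_{q-1}}<n\le p^{\nu_q}$ | $(pn)^{-1}\big(np^{q+1+r/2}\big)^{(r+s)/h_q}$ |
| Final | $n>p^{\nu_{\bar q}}$ | $(p^\gamma/n)^{2/(2+s)}$ |

**Theorem 3.1 (Minimax Bayes Gap).**

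*(a) There is a finite set $\mathcal C$, depending only on $(N,p,T,\alpha,d,r,A)$, for which the learner (1) satisfies*
$$\sup_{\pi\in\Pi_T}\mathbb E\,R^\pi_{\rm BG}(\widehat M)\lessapprox\Psi(n,p).$$
*Its models use $m\lessapprox\Psi^{-s/2}$ pooled features and, besides the fallback, at most $(pN)^C$ prototypes.*

*(b) Suppose that $T=1$ or $p\ge\Lambda^{2+4/s}$. Then every predictor $\widetilde M$ constructed from the pretraining data satisfies*
$$\sup_{\pi\in\Pi_T}\mathbb E\,R^\pi_{\rm BG}(\widetilde M)\gtrapprox\Psi(n,p).$$

*Proof Idea.* One prompt locates its task only to within about $p^{-1/2}$. Below this resolution, the prompt law and the Bayes predictor depend on the moment tensors of the prior. Two constraints limit these tensors. Smoothness allows about $a^{-s}$ orthogonal perturbations of size $a$. The covering dimension allows a typical cluster of radius $a'$ to split into $(a'/a)^r$ clusters of radius $a$. The counts agree when $a'=a^\lambda$, which singles out the scales $\epsilon,\epsilon^\lambda,\epsilon^{\lambda^2},\dots$.

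For the upper bound, we split each moment tensor by scales and cover each piece using either its rank or its norm. For the lower bound, we place a faint random sign at each of $q$ such scales and multiply an unknown function by the product of the signs. This function enters the Bayes predictor through a moment of order $q+1$.

For example, take $d=\alpha=1$ and $r=4$. The breakpoints are $n=p^{4/3},p^{5/2},p^{14/3},p^{71/9}$, and the five rates are
$$p^{-2/3},\qquad (pn)^{-2/7},\qquad p^{7/13}n^{-8/13},\qquad p^{21/29}n^{-19/29},\qquad p^{22/27}n^{-2/3}.$$

The cascade is present exactly when $\alpha/d>1/2+1/r$. For fixed $\alpha>d/2$, its length is asymptotic to $(r/s)\log(2/s)$ as $r\to\infty$.

In the token phase the rate is $(pN/T)^{-2\alpha/(2\alpha+d+\alpha r)}$. The effective dimension is therefore $d+\alpha r$, and no separate $1/N$ term is needed. In later phases, longer prompts cannot replace additional prompts. When $r>2$, the gap there increases with $p$ at fixed $N$, because the Bayes predictor uses finer features of the prior.

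### 3.2 Posterior Variance and the Bayesian Threshold

**Theorem 3.2 (Total risk).** *We have*
$$\frac cp\le\sup_{\pi\in\Pi_T}R^\pi_{\rm PV}\le\frac{C\log(Tp)}p .$$
*Under the condition of Theorem 3.1(b),*
$$\inf_{\widetilde M}\sup_{\pi\in\Pi_T}\mathbb E\,R^\pi(\widetilde M)\approx\Psi(n,p)+\frac1p .$$

The bound on $R_{\rm PV}$ is a standard entropy argument (Haussler and Opper, 1997) and needs no separation between types. Since $\Psi(p^{\nu_0},p)=1/p$, the two error terms cross at
$$N=T\,p^{\,r/2+d/(2\alpha)}.$$
Up to logarithms, this many prompts are necessary and sufficient to match the worst-case risk of a learner that knows the prior. The whole cascade lies beyond this threshold, so it cannot be seen in the order of the total risk.

### 3.3 OOD Stability of the Bayes Gap

Suppose that test inputs have law $\mathcal Q_X$, while the prior and the noise are unchanged. The map $M_\pi$ does not depend on the input law. Let $R_{\rm BG}^{\pi,\mathcal Q_X,p'}$ be the Bayes Gap under $\mathcal Q_X$, averaged over $k=1,\dots,p'$.

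**Theorem 3.3 (Input shift).** *Let $\mathcal Q_X$ have density at most $B$ on $[0,1]^d$, and suppose $p'=\lfloor(p+1)/B\rfloor-1\ge1$. Without retraining, the learner of Theorem 3.1(a) satisfies*
$$\sup_{\pi\in\Pi_T}\mathbb E\,R_{\rm BG}^{\pi,\mathcal Q_X,p'}(\widehat M)\lessapprox B\,\Psi(n,p).$$

The density ratio of whole prompts can be as large as $B^{k+1}$, yet only one factor of $B$ is lost. Unlike a bound with an additive Wasserstein penalty, this bound tends to zero as $N$ grows.

**Scope of the results.** The lower bound covers all architectures, including softmax Transformers. The upper bound uses mean pooling, but its decoder receives $k$ and is not the Lipschitz ReLU decoder of Wakayama and Suzuki (2025). We also assume nothing about the regularity of the Bayes predictor. Their theorem and ours thus have different hypotheses.

## 4 Conclusion

We have characterized the minimax Bayes Gap jointly in the number of prompts, their length and the number of task families. The rate first reflects the cost of learning which tasks occur. It later reflects the cost of learning moments of the prior at scales that no single prompt resolves.

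**Practical implications.** In this model, a scaling law fitted in the token window does not extrapolate past $N=Tp^{(r+s)/2}$. Both the exponent in $N$ and the exchange rate between $N$ and $p$ change there.

**Limitations and Future Work.** The logarithmic factors are not optimized. The set $\mathcal C$ can be exponentially large and is tuned to $(\alpha,r,T)$, and we make no claim about efficient optimization. The noise is Gaussian, and the gap is averaged over context lengths. Families with more structure, such as linear subspaces, may allow faster rates.

# Appendix

## A Notation and Standard Facts

Set $\eta^2=p\Psi$. We identify laws with their densities and write $\mathsf P_f$ for the prompt law of a single task. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$.

- **Gaussian identities.** For real $t$, and for any atom $g$ of $\mu$,
$$\int\mathsf P_f^{\,t}\mathsf P_g^{1-t}=\Big(\int e^{t(t-1)(f-g)^2/2}dx\Big)^{p+1},\qquad \mathrm{KL}(\mathsf P_f\|\mathsf P_\mu)\le\log\frac1{\mu(g)}+p\|f-g\|_2^2.\tag{2}$$
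- **Maurey's lemma.** If a random vector in a Hilbert space has norm at most $b$, its mean is within $b/\sqrt k$ of an average of $k$ of its values.
- **Varshamov–Gilbert bound.** For $K\ge8$, there are at least $2^{K/8}$ vectors in $\{\pm1\}^K$ that pairwise differ in at least $K/8$ coordinates.
- **Regression lower bound** (Stone, 1982). The minimax squared $L^2$ risk over $\mathcal F$ from $k$ examples is at least $ck^{-2/(2+s)}$.

We assume throughout that $\Lambda$ exceeds a large constant. Otherwise $p$ and $N$ are bounded. The upper bounds then hold trivially, and the lower bound follows by applying the last fact to point-mass priors.

## B The Hard Task Mixtures

Assume $p\ge\Lambda^{2+4/s}$, which is equivalent to $\Lambda p^{-1/2}\le\bar a$. Fix $0\le q\le\bar q$ and scales
$$a_0\ge a_1\ge\dots\ge a_q\ge\delta\ge e^{-C\Lambda},\qquad \Lambda p^{-1/2}\le a_0\le\bar a.$$
Split $[0,1]^d$ into equal slabs $X_0,\dots,X_{q+1}$.

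**Patterns.** Let $K(a)$ be the largest power of two not exceeding $a^{-s}$. A slab contains $K(a)$ disjoint congruent cubes of side comparable to $a^{1/\alpha}$. Place translates $\psi_z$ of a rescaled smooth bump in these cubes, with $0\le\psi_z\le1$ and $\|\psi_z\|_2^2\asymp a^s$. An *$a$-pattern* is a function $c_0a\sum_z\pm\psi_z$. For a small constant $c_0$, its Hölder norm is at most $1/(q+2)$. Two patterns differing in a fraction $\Delta$ of their signs have squared $L^2$ distance $\asymp a^2\Delta$.

**Ingredients.**

1. *Centers.* Let $J=T\lceil a_0^{-r}\rceil$. Choose $a_0$-patterns $g_1,\dots,g_J$ on $X_0$ that pairwise differ in at least $1/8$ of their signs. This is possible because $\log J\le C\Lambda$ and $K(a_0)\ge\Lambda^2/2$.

2. *Characters.* For $1\le i\le q$, index the $K(a_i)$ cubes of $X_i$ by a vector space over $\mathbb F_2$, and let $\chi_u(z)=(-1)^{u\cdot z}$. Put $\varphi_{i,u}=c_0a_i\sum_z\chi_u(z)\psi_z$. Choose subspaces $U_i$ such that $|U_1|\cdots|U_i|\le(a_0/a_i)^r$ for each $i$, and let $U=U_1\times\dots\times U_q$.

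3. *Unknown functions.* For $j\le J$ and $u\in U$, let $b_{j,u}$ be a $\delta$-pattern on $X_{q+1}$. Collect all their signs in $\omega\in\{\pm1\}^{J|U|K(\delta)}$.

The prior $\pi_\omega$ draws $j$, $u$ and $\sigma_1,\dots,\sigma_q\in\{\pm1\}$ independently and uniformly, and returns
$$f=g_j+\sum_{i=1}^q\sigma_i\varphi_{i,u_i}+\sigma_1\cdots\sigma_q\,b_{j,u}.\tag{3}$$
For $q=0$, the set $U$ is a singleton and $f=g_j+b_j$.

**Membership in $\Pi_T$.** Assign $\lceil a_0^{-r}\rceil$ centers to each family. If $\epsilon\ge2c_0a_0$, one task is an $\epsilon$-net of its family. Otherwise let $i\le q$ be the largest index with $\epsilon<2c_0a_i$. One task for each value of $(j,\sigma_1,u_1,\dots,\sigma_i,u_i)$ gives an $\epsilon$-net. Its size is at most $2^{q+1}a_i^{-r}\le2^{q+1}(2c_0)^r\epsilon^{-r}$, which is at most $\epsilon^{-r}$ for small $c_0$.

**Identification of the center.** For $k\ge p/2$, estimate $j$ by maximum likelihood from the context examples in $X_0$. Markov's inequality for the square root of the likelihood ratio gives
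$$\Pr(\hat\jmath\ne j)\le Je^{-cka_0^2}\le e^{-c\Lambda^2}.\tag{4}$$

## C Technical Lemmas

**Lemma C.1 (From prompt laws to predictors).** *For priors $\pi,\mu$ on functions bounded by $2$, any input law and any $p\ge1$,*
$$R^\pi_{\rm BG}(M_\mu)\le\frac{20}p\,\mathrm{KL}(\mathsf P_\pi\|\mathsf P_\mu).$$

For $0<\epsilon\le p^{-1/2}$, define
$$\kappa_q(\epsilon)=p^{q+r/2}\epsilon^{e_q},\qquad \kappa=\min_{0\le q\le\bar q+1}\kappa_q .$$
For $0\le q\le\bar q$, let $\epsilon_{[q]}=p^{-1/(2\lambda^q)}$.

**Lemma C.2 (Balanced scales).** *Suppose $n>p^{\nu_0}$. Let $q$ be the index of the cascade phase, with $q=\bar q$ in the final phase. There are $\delta_\star\le\epsilon_\star$ and $\theta\in[s/2,(r+s)/2]$ such that*
$$\Psi=\kappa_q(\epsilon_\star)\delta_\star^2=\frac{\epsilon_\star^{-r}\delta_\star^{-s}}{pn},\tag{5}$$
$$\epsilon^{-r}\delta^{-s}\le n\eta^2\Big(\frac{\Psi}{\kappa(\epsilon)\delta^2}\Big)^\theta\qquad\text{for all }0<\delta\le\epsilon\le p^{-1/2}.\tag{6}$$
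*Here $\epsilon_\star\in[\epsilon_{[q]},\epsilon_{[q-1]}]$ if $q\ge1$, and $\epsilon_\star=p^{-1/2}$ if $q=0$. In particular, $p^{(r+s)/2}/n\le\eta^2\le1$.*

In the first two phases $\eta^2\ge1$. Hence $\eta^2\ge1/N$ always.

**Lemma C.3 (Covering the prompt laws).** *Suppose $n>p^{r/(2+s)}$. There are a scale $a\le\bar a$ with $a\approx\Psi^{1/2}$ and a finite set $\mathcal C$ of priors on $\mathcal G(a)$, all of whose atoms have mass at least $e^{-C\Lambda}$, such that*
$$\log|\mathcal C|\lessapprox N\eta^2,\qquad \sup_{\pi\in\Pi_T}\min_{\mu\in\mathcal C}\mathrm{KL}(\mathsf P_\pi\|\mathsf P_\mu)\lessapprox\eta^2.$$

For $n\le p^{r/(2+s)}$, take $a=\bar a$ and let $\mathcal C$ contain only the point mass at the zero function.

**Lemma C.4 (Oracle inequality).** *With this $\mathcal C$, every $\pi\in\Pi_T$ satisfies $\mathbb E\,\mathrm{KL}(\mathsf P_\pi\|\mathsf P_{\hat\mu^+})\lessapprox\eta^2$.*

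**Lemma C.5 (Separation).** *In Appendix B, suppose $a_i\le p^{-1/2}$ for $1\le i\le q$, and $\delta\le\Lambda^{-1}p^{-1/2}$. If $\omega$ and $\omega'$ differ in at least $1/8$ of their coordinates, then every predictor $M$ satisfies*
$$R_{\rm BG}^{\pi_\omega}(M)+R_{\rm BG}^{\pi_{\omega'}}(M)\ge c\,\delta^2\prod_{i=1}^q\frac{pa_i^2}{|U_i|}-e^{-c\Lambda^2}.$$

## D Proofs of the Main Results

### Proof of Theorem 3.1

Part (a) follows from Lemmas C.1, C.3 and C.4. We prove part (b).

**Step 1 (short prompts).** Suppose $T=1$ and $p<\Lambda^{2+4/s}$. Under a point-mass prior, the Bayes predictor is $f$, and the learner sees at most $(N+1)(p+1)$ examples. The minimax gap is therefore at least $c(pN)^{-2/(2+s)}$. This suffices because $\Psi\le p^CN^{-2/(2+s)}$. From now on, assume $p\ge\Lambda^{2+4/s}$.

**Step 2 ($n\le p^{\nu_0}$).** Here $\Psi=\min\{p^{-2/(2+s)},(pn)^{-2/(2+r+s)}\}\ge1/p$. Use Appendix B with
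$$q=0,\qquad a_0=\max\{\Psi^{1/2},\Lambda p^{-1/2}\},\qquad \delta=c_1\Lambda^{-r}\Psi^{1/2}.$$
Draw $\omega$ uniformly and reveal the center index of every prompt. Condition on the test center $j$ and on all signs except one sign of $b_j$. The two resulting laws of the training data and test context have KL divergence at most
$$C(1+N/J)\,p\,\delta^{2+s}\le Cc_1^{2+s}\big(p\Psi^{(2+s)/2}+pn\Psi^{(2+r+s)/2}\big)\le1$$
for small $c_1$. We used $N/J\le n\Lambda^r\Psi^{r/2}$.

By Le Cam's two-point bound, the expected squared error for $f$ on the corresponding cube is at least $c\delta^{2+s}$. Summing over cubes gives risk at least $c\delta^2$ at every context length. For $k\ge p/2$, the Bayes predictor has risk at most $4e^{-c\Lambda^2}$ by (4). Hence the average gap is at least $c\delta^2\gtrapprox\Psi$.

**Step 3 ($n>p^{\nu_0}$).** Take $q,\epsilon_\star,\delta_\star$ from Lemma C.2. For a constant $B_1\ge1$ chosen below, set
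$$a_0=\Lambda p^{-1/2},\qquad a_i=\epsilon_\star^{\lambda^{q-i}}\quad(1\le i\le q),\qquad \delta=\Lambda^{-B_1}\delta_\star.$$
If $q\ge1$, then $\lambda=1-s/r$ and $a_1\le p^{-1/2}\le a_1^\lambda$. Let $|U_1|$ be $(p^{-1/2}/a_1)^r$, and let $|U_i|$ be $(a_{i-1}/a_i)^r$ for $i\ge2$, each rounded down to a power of two. Each size is at most $a_i^{-r(1-\lambda)}=a_i^{-s}$, so the subspaces exist. Their products satisfy the condition of Appendix B. For every $q\ge0$,
$$|U|\asymp(p\epsilon_\star^2)^{-r/2},\qquad \prod_{i=1}^q\frac{pa_i^2}{|U_i|}\asymp\kappa_q(\epsilon_\star).$$

Let $\Omega$ be a Varshamov–Gilbert set of sign vectors. By (5),
$$\log|\Omega|\ge cJ|U|K(\delta)\ge c\Lambda^{B_1s-r}N\eta^2.$$
By Lemma C.5 and (5), the gaps of any predictor under two distinct members of $\Omega$ sum to at least $c\Lambda^{-2B_1}\Psi$.

Let $\omega$ be uniform on $\Omega$. Comparing the law of the data with $|\mathcal C|^{-1}\sum_{\mu\in\mathcal C}\mathsf P_\mu^{\otimes N}$ and applying Lemma C.3 gives
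$$I(\omega;\text{data})\le\log|\mathcal C|+N\max_\omega\min_{\mu\in\mathcal C}\mathrm{KL}(\mathsf P_{\pi_\omega}\|\mathsf P_\mu)\le\Lambda^{C_1}N\eta^2,$$
where $C_1$ does not depend on $B_1$. Choose $B_1$ with $B_1s\ge r+C_1+1$. By Fano's inequality, every estimator of $\omega$ errs with probability at least $1/2$.

Apply this to the minimizer of $\omega\mapsto R_{\rm BG}^{\pi_\omega}(\widetilde M)$ over $\Omega$. Whenever it errs, the true gap is at least half the separation. This proves (b). ∎

### Proof of Theorem 3.2

Let $\mu$ be uniform on a $p^{-1/2}$-net of the union of the families, of size at most $ATp^{r/2}$. By (2), $\mathrm{KL}(\mathsf P_f\|\mathsf P_\mu)\le C\log(Tp)$ for $\pi$-almost every $f$. Apply Lemma C.1 to the point mass at $f$ and integrate over $f$. This gives $R^\pi_{\rm PV}\le R^\pi(M_\mu)\le C\log(Tp)/p$.

For small $c$, the uniform prior on the two constants $\pm cp^{-1/2}$ lies in $\Pi_T$. Its Posterior Variance is at least $c'/p$ by the two-point bound. The second claim follows from the risk identity and Theorem 3.1. ∎

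### Proof of Theorem 3.3

We use rejection sampling, as in smoothed online learning (Haghtalab et al., 2021). Keep each of the $p+1$ examples independently, with probability equal to the test density at its input divided by $B$. The number kept is $\mathrm{Bin}(p+1,1/B)$, whatever the task. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So at least $p'+1$ examples are kept with probability at least $1/2$.

On that event, the first $p'+1$ kept examples have law $\mathsf P'_\pi$, the prompt law with inputs from $\mathcal Q_X$. By data processing, $\mathrm{KL}(\mathsf P'_\pi\|\mathsf P'_\mu)\le2\,\mathrm{KL}(\mathsf P_\pi\|\mathsf P_\mu)$ for every $\mu$. Now apply Lemma C.1 at length $p'\ge p/(3B)$, and then Lemma C.4. ∎

## E Proofs of the Technical Lemmas

### Proof of Lemma C.1

By the chain rule, $\mathrm{KL}(\mathsf P_\pi\|\mathsf P_\mu)$ is the sum over $k=0,\dots,p$ of the expected divergence between the two predictive laws $P,Q$ of $y_{k+1}$. Their means are $M_\pi(P^k)$ and $M_\mu(P^k)$, and their second moments are at most $5$. By Cauchy–Schwarz,
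$$\Big(\int y\,(P-Q)\Big)^2\le H^2(P,Q)\int y^2(\sqrt P+\sqrt Q)^2\le20\,\mathrm{KL}(P\|Q).\qquad∎$$

### Proof of Lemma C.2

The ratio $\kappa_{q+1}/\kappa_q=p\epsilon^{2\lambda^q}$ is nondecreasing in $q$. Hence $\kappa=\kappa_q$ on $[\epsilon_{[q]},\epsilon_{[q-1]}]$ for $1\le q\le\bar q$, and $\kappa=\kappa_{\bar q+1}$ on $(0,\epsilon_{[\bar q]}]$. Also $\kappa(\epsilon_{[q]})=\kappa_q(\epsilon_{[q]})$ for $0\le q\le\bar q$. Next,
$$se_q<2r\quad(1\le q\le\bar q),\qquad se_{\bar q+1}\ge2r.\tag{7}$$
For $r>s$, this follows from $se_q-2r=r(s-2\lambda^q)$. For $r\le s$, we have $\bar q=0$ and $se_1=s(r+2)\ge2r$.

The function $\epsilon\mapsto\epsilon^{-r-s-2}/(p\kappa(\epsilon))$ is continuous and strictly decreasing, and equals $p^{\nu_q}$ at $\epsilon_{[q]}$.

*Cascade phase $q$.* Let $\epsilon_\star=\delta_\star$ be the point where this function equals $n$. Then $\epsilon_\star^{-h_q}=np^{q+1+r/2}$, which gives (5). Put $\theta=(r+s)/(e_q+2)$. By (7), $2\theta>s$. Therefore
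$$\epsilon^{-r}\delta^{-s}\big(\kappa_q(\epsilon)\delta^2\big)^\theta=p^{(q+r/2)\theta}(\delta/\epsilon)^{2\theta-s}$$
is maximized over $\delta\le\epsilon$ at $(\epsilon_\star,\delta_\star)$, where it equals $n\eta^2\Psi^\theta$. Since $\kappa\le\kappa_q$, (6) follows.

*Final phase.* Put $\epsilon_\star=\epsilon_{[\bar q]}$, $\delta_\star=\epsilon_\star(p^{\nu_{\bar q}}/n)^{1/(2+s)}$ and $\theta=s/2$. The last two expressions in (5) both equal
$$\Big(\frac{\epsilon_\star^{-r}\kappa(\epsilon_\star)^{s/2}}{pn}\Big)^{2/(2+s)}.$$
The exponent of $p$ inside the parentheses is $\frac r2-1+\frac s2\bar q-\frac{rs}4(\lambda^{-\bar q}-1)=\gamma$, which gives (5). By (7), the function $\epsilon^{-r}\kappa(\epsilon)^{s/2}$ is nondecreasing below $\epsilon_\star$ and decreasing above it. This gives (6).

The bounds on $\eta^2$ follow from (5) and $\kappa\le1$. ∎

### Proof of Lemma C.3

It suffices to construct priors with at most $e^{C\Lambda}$ atoms. Mixing each with the uniform law on its support, with weight $1/(2N)$, then gives the mass bound and adds at most $1/N$ to the divergence. Let $S$ be the union of the families of $\pi$.

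**Step 0 (token phase).** Put $a=\Psi^{1/2}$, and let $\mathcal C$ consist of the empirical laws of all $\lfloor ATa^{-r}\rfloor$-tuples from $\mathcal G(a)$. Then $\log|\mathcal C|\lessapprox Ta^{-r-s}=N\eta^2$. Some tuple approximates every $f\in S$ within $2a$. By convexity and (2), its divergence is at most $C\Lambda+4pa^2\lessapprox\eta^2$.

In the remaining steps, $n>p^{\nu_0}$.

**Step 1 (splitting the prior into regular trees).** Put
$$\epsilon_l=2^{-l}\Lambda^{-2-2/s}p^{-1/2}.$$
Let $L\ge1$ be the first index with $\epsilon_L^2\le\Psi$, and set $a=\epsilon_L$. Then $L\le C\Lambda$ and $a\approx\Psi^{1/2}$.

For $0\le l\le L$, choose an $\epsilon_l$-net $S_l$ of $S$ with $|S_l|\le AT\epsilon_l^{-r}$. Attach each $f\in S$ to a nearest point of $S_L$, and each point of $S_l$ to a nearest point of $S_{l-1}$. This defines a forest, from which we delete nodes without a descendant at level $L$. Label each node at level $l$ by an element of $\mathcal G(\epsilon_l)$ within $\epsilon_l$ of it. Every $f$ then has a chain of labels $(g_0,\dots,g_L)$ with
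$$\|g_l-g_{l-1}\|_\infty\le5\epsilon_l,\qquad \|f-g_L\|_\infty\le2\epsilon_L.$$

Order the leaves depth first. For each $l$, cut this list after the descendants of every $\lfloor2^{rl}\rfloor$-th node of level $l$. Each level contributes at most $2AT\epsilon_0^{-r}$ cuts. We obtain at most $J\lessapprox Tp^{r/2}$ blocks, where $J$ does not depend on $\pi$. Each block has at most $2^{rl}$ ancestors at level $l$, and in particular a single root.

Call a random chain $(g_0,\dots,g_L)$ *regular* if, for every relevant $l$:

- $g_l\in\mathcal G(\epsilon_l)$ and $\|g_l-g_{l-1}\|_\infty\le5\epsilon_l$;
- $(g_0,\dots,g_l)$ takes at most $2^{rl}$ values.

Conditioning $\pi$ on a block gives a regular chain. Steps 2–4 cover the regular chains with a fixed root $g_0$.

**Step 2 (reduction to moment tensors).** Let $\mu,\mu'$ be priors on functions within $7\epsilon_0$ of $g_0$ in the supremum norm. Let $\mathsf L,\mathsf L'$ be the densities of $\mathsf P_\mu,\mathsf P_{\mu'}$ relative to $\mathsf P_{g_0}$, and let $\mathbb E_0$ denote expectation under $\mathsf P_{g_0}$. By Jensen's inequality and (2), both densities have $t$-th moment at most $2$ whenever $t\notin(0,1)$ and $|t|\le5\Lambda$. Since $1\{\mathsf L'<1/2\}\le(2\mathsf L')^{-2\Lambda}$, Cauchy–Schwarz gives
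$$\mathrm{KL}(\mathsf P_\mu\|\mathsf P_{\mu'})\le\mathbb E_0\frac{(\mathsf L-\mathsf L')^2}{\mathsf L'}\le2\,\mathbb E_0(\mathsf L-\mathsf L')^2+C4^{-\Lambda}.\tag{8}$$

Work in the $L^2$ space of one example drawn from $g_0$. The likelihood ratio of $f$ for that example is $1+u_f$, where
$$u_f(x,y)=\sum_{i\ge1}\frac{(f-g_0)(x)^i}{i!}\,\mathrm{He}_i\big(y-g_0(x)\big)$$
and $\mathrm{He}_i$ are the Hermite polynomials. Put $v_f=\sqrt{p+1}\,u_f$. Hermite orthogonality gives $\|v_f-v_{f'}\|\le C\sqrt p\,\|f-f'\|_\infty$, and hence $\|v_f\|\le1$.

Let $\Phi(v)=(v^{\otimes j}/\sqrt{j!})_{j\ge1}$. This map is $\sqrt{2e}$-Lipschitz on the unit ball. Expanding $\prod_t(1+u_f(x_t,y_t))$ into orthogonal terms yields
$$\mathbb E_0(\mathsf L-\mathsf L')^2=\sum_{j\ge1}\binom{p+1}j\big\|\mathbb E_\mu u_f^{\otimes j}-\mathbb E_{\mu'}u_f^{\otimes j}\big\|^2\le\big\|\mathbb E_\mu\Phi(v_f)-\mathbb E_{\mu'}\Phi(v_f)\big\|^2.\tag{9}$$

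Let $\tilde v_f$ be $v_f$ with the Hermite series stopped at order $C\Lambda$, so that $\|v_f-\tilde v_f\|\le N^{-1/2}\le\eta$. A task and its chain then satisfy $\|v_f-\tilde v_{g_L}\|\le C\eta$. By (8) and (9), it suffices to cover the vectors $\mathbb E\,\Phi(\tilde v_{g_L})$ of regular chains at radius $C\eta$.

Write $\tilde v_{g_L}=\sum_{l=1}^L\Delta_l$, where $\Delta_l=\tilde v_{g_l}-\tilde v_{g_{l-1}}$. Put $\tau=C\Lambda^{-2-2/s}$ and $D_l=\Gamma p^{s/2}2^{sl}$, for a sufficiently large $\Gamma$ with $1\le\Gamma\lessapprox1$. Then:

- $\|\Delta_l\|\le\tau2^{-l}$;
- $\Delta_l$ lies in a fixed set of cardinality at most $e^{D_l}$, since it is determined by $(g_{l-1},g_l)$;
- $\Delta_l$ lies in a fixed linear space $W_l$ of dimension at most $D_l$.

The last property holds because each of the $C\Lambda$ Hermite coefficients is a piecewise polynomial of degree at most $C\Lambda$ on the partition at scale $\epsilon_l$.

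**Step 3 (two ways to cover one tensor).** The moment $\mathbb E\,\tilde v_{g_L}^{\otimes j}$ is a sum of $L^j$ tensors. Up to a permutation of factors, each has the form
$$\mathbb T=\mathbb E[\Delta_{l_0}\otimes\dots\otimes\Delta_{l_{j-1}}],\qquad l_0\ge\dots\ge l_{j-1}.$$
We cover each at radius $\eta L^{-j}$. The total error in $\mathbb E\,\Phi$ is then at most $\sqrt e\,\eta$. Set $l_i=0$ for $i\ge j$, and define
$$Y=\frac{(L\tau)^{2j}\,4^{-\sum_il_i}}{\eta^2},\qquad \varrho=\min_{i\ge0}\ 2^{rl_{i+1}}D_{l_1}\cdots D_{l_i}.$$
The random tensor inside the expectation has norm at most $\sqrt Y\eta L^{-j}$. If $Y\le1$, the zero tensor is a cover. This applies to all but finitely many index lists. If $Y>1$, we have two options.

*Sampling.* By Maurey's lemma, averages of $\lceil Y\rceil$ product tensors suffice. Their log-cardinality is at most $2jYD_{l_0}$.

*Rank.* Let $E$ be the span of the values of $\Delta_{l_1}\otimes\dots\otimes\Delta_{l_{j-1}}$, with $E=\mathbb R$ if $j=1$. For any $i$, the first $i$ factors lie in $W_{l_1},\dots,W_{l_i}$. The remaining factors are determined by the chain up to level $l_{i+1}$, which takes at most $2^{rl_{i+1}}$ values. Hence $\dim E\le\varrho$. Specifying $E$ by a spanning list of product tensors costs log-cardinality at most $j\varrho D_{l_0}$. Given $E$, the tensor $\mathbb T$ lies in a ball of $W_{l_0}\otimes E$. A volumetric cover of this ball costs at most $\varrho D_{l_0}\log(3\sqrt Y)\le C\Lambda\varrho D_{l_0}$.

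The log-covering number for $\mathbb T$ is therefore at most $C\Lambda j\min(\varrho,Y)D_{l_0}$.

**Step 4 (the recursion across scales).** Suppose $Y>1$. Define
$$\epsilon=p^{-1/2}\min(\varrho,Y)^{-1/r},\qquad \delta_i=p^{-1/2}2^{-l_i},\qquad G_i=\delta_1\cdots\delta_i,\qquad G_0=1.$$
The definition of $\varrho$ gives, for every $i\ge0$,
$$\delta_{i+1}\le\Gamma^{i/r}\epsilon\,G_i^{-s/r},\qquad\text{and hence}\qquad G_{i+1}\le\Gamma^{i/r}\epsilon\,G_i^{1-s/r}.$$
In particular, $\delta_0\le\delta_1\le\epsilon\le p^{-1/2}$. If $\bar q\ge1$, then $1-s/r=\lambda>0$ and we may iterate. In all cases,
$$G_q\le\Gamma^C\epsilon^{1+\lambda+\dots+\lambda^{q-1}}\qquad(1\le q\le\bar q+1),$$
with $C$ independent of $j$.

We have $4^{-\sum_il_i}\le p\delta_0^2\cdot p^qG_q^2$ and $1/\min(\varrho,Y)=(p\epsilon^2)^{r/2}$. Thus, for every $0\le q\le\bar q+1$,
$$1\le\frac Y{\min(\varrho,Y)}\le\Gamma^C(L\tau)^{2j}\,\frac{\kappa_q(\epsilon)\delta_0^2}{\Psi}.$$
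Minimize over $q$ and apply (6). Since $L\tau\le1$ and $2\theta\ge s$,
$$\min(\varrho,Y)D_{l_0}=\Gamma p^{-r/2}\epsilon^{-r}\delta_0^{-s}\le\Gamma^C(L\tau)^{js}\,p^{-r/2}n\eta^2 .$$
There are at most $L^j$ index lists of order $j$, and $L(L\tau)^s\le1/2$. Summing the bounds from Step 3 over all lists gives total log-cardinality $\lessapprox p^{-r/2}n\eta^2$. At twice the radius, the centers of the cover can themselves be taken from regular chains.

**Step 5 (assembly).** Each center gives a prior, the law of its $g_L$, with at most $2^{rL}$ atoms. Choosing the root costs $\log|\mathcal G(\epsilon_0)|\lessapprox p^{s/2}\le p^{-r/2}n\eta^2$. We therefore have a fixed list of priors, of log-cardinality $\lessapprox p^{-r/2}n\eta^2$, that approximates every block within KL divergence $C\eta^2$.

Let $\mathcal C$ consist of all mixtures of $J$ priors from this list, with weights proportional to integers in $[0,JN]$. Then
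$$\log|\mathcal C|\lessapprox Jp^{-r/2}n\eta^2\lessapprox N\eta^2 .$$
Given block weights $w_i$, take $w_i'\propto\lceil JNw_i\rceil$. Then $w_i\le(1+1/N)w'_i$. By the log-sum inequality, the resulting mixture has divergence at most $1/N+C\eta^2$. ∎

### Proof of Lemma C.4

The fallback and (2) give $\mathrm{KL}(\mathsf P_\pi\|\mathsf P_{\mu^+})\le C\zeta$ for every $\mu$. This settles the case $n\le p^{r/(2+s)}$.

Otherwise, write $P=\mathsf P_\pi$ and $Q_\mu=\mathsf P_{\mu^+}$. The rule (1) maximizes the likelihood under $Q_\mu$, and $\min_\mu\mathrm{KL}(P\|Q_\mu)\lessapprox\eta^2$ by Lemma C.3. For $b=C_2\Lambda$ with $C_2$ large, define
$$\rho_\mu(f)=\min\Big\{\zeta,\ p\min_{g\in\operatorname{supp}\mu}\|f-g\|_2^2\Big\},\qquad \rho_\mu^>=\rho_\mu1\{\rho_\mu>b\}.$$

**Step 1 (control on the training tasks).** By (2) and subadditivity of the square root,
$$\int\sqrt{\mathsf P_fQ_\mu}\le e^{C\Lambda-\rho_\mu(f)/16}.$$
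Under the joint law of a task and its prompt, we also have $\mathbb E(\mathsf P_f/P)\le e^{C\Lambda}$. To see this, partition the support into $e^{C\Lambda}$ cells of diameter at most $2p^{-1/2}$. For $f$ in a cell, bound $P$ below by that cell's part of the mixture. By convexity and (2), each cell contributes at most $\sup_{f,f'}\int\mathsf P_f^2/\mathsf P_{f'}\le e^8$, where $f,f'$ range over the cell.

Cauchy–Schwarz now gives
$$\mathbb E\big[(Q_\mu/P)^{1/4}e^{\rho_\mu/64}1\{\rho_\mu>b\}\big]\le\Big(\mathbb E\big[(Q_\mu/\mathsf P_f)^{1/2}e^{\rho_\mu/32}1\{\rho_\mu>b\}\big]\ \mathbb E(\mathsf P_f/P)^{1/2}\Big)^{1/2}.$$
The right side is at most $e^{C\Lambda-b/64}\le1/N$. Also $\mathbb E(Q_\mu/P)^{1/4}\le1-H^2(P,Q_\mu)/4$. Hence
$$\mathbb E\big[(Q_\mu/P)^{1/4}e^{\rho_\mu^>/64}\big]\le\exp\big(1/N-H^2(P,Q_\mu)/4\big).$$

Let $Z_j$ be the $j$-th training sequence and $f_j$ its task. Multiply over $j$, sum over $\mu\in\mathcal C$, and apply Jensen's inequality to obtain
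$$\mathbb E\Big[\frac14\sum_j\log\frac{Q_{\hat\mu}}P(Z_j)+\frac1{64}\sum_j\rho^>_{\hat\mu}(f_j)+\frac N4H^2(P,Q_{\hat\mu})\Big]\le1+\log|\mathcal C|.$$
Because $\hat\mu$ maximizes the likelihood, the first sum has expectation at least $-N\min_\mu\mathrm{KL}(P\|Q_\mu)$. Therefore
$$\mathbb E\Big[H^2(P,Q_{\hat\mu})+\frac1N\sum_j\rho^>_{\hat\mu}(f_j)\Big]\lessapprox\eta^2.\tag{10}$$

**Step 2 (control on new tasks).** Put $a_\circ=\max(\Psi,1/p)^{1/2}\le\bar a$. In every phase under consideration,
$$pa_\circ^2\le1+\eta^2,\qquad a_\circ^{-r-s}\le n\eta^2,\qquad \zeta\le\Lambda a_\circ^{-s}.$$
Partition the support of $\pi$ into at most $ATa_\circ^{-r}$ cells of diameter at most $2a_\circ$. Call a cell *heavy* if its mass is at least $C\Lambda/N$. By Chernoff's bound, with probability at least $1-1/(pN)$, every heavy cell has empirical mass at least half its true mass.

The other cells contribute at most $C\Lambda a_\circ^{-r}\zeta/n\lessapprox\eta^2$ to $\int\rho_\mu\,d\pi$, for every $\mu$. If $f$ and $f'$ share a cell, then $\rho_\mu(f)\le2\rho_\mu(f')+8pa_\circ^2$. So $\rho_\mu(f)>5b$ implies $\rho_\mu(f)\le4\rho_\mu^>(f')+16\eta^2$.

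On the Chernoff event, average this inequality over the training tasks $f'$ in each heavy cell and integrate over $f$. Off that event, use $\rho_\mu\le\zeta\le\Lambda p$. Together with (10), this gives
$$\mathbb E\int\rho_{\hat\mu}1\{\rho_{\hat\mu}>5b\}\,d\pi\lessapprox\eta^2.\tag{11}$$

**Step 3 (from Hellinger to KL).** Fix $\mu$ and put $X=\log(P/Q_\mu)$. For all real $x$, we have $x+e^{-x}-1\le C(1+x_+)(1-e^{-x/2})^2$. Hence, for any $t\ge1$,
$$\mathrm{KL}(P\|Q_\mu)\le CtH^2(P,Q_\mu)+2\,\mathbb E(X-t)_+ .$$

Every $f\in\mathcal F$ has an atom $g$ of $\mu^+$ with $\log(1/\mu^+(g))+p\|f-g\|_2^2\le C(\Lambda+\rho_\mu(f))$. Take the nearest atom of $\mu$ if $\rho_\mu(f)<\zeta$, and the nearest fallback atom otherwise. Cauchy–Schwarz and (2) give
$$\mathbb E[e^{X/2}\mid f]\le\Big(\frac1{\mu^+(g)}\int\frac{\mathsf P_f^2}{\mathsf P_g}\Big)^{1/2}\le e^{C(\Lambda+\rho_\mu(f))}.$$

Take $t=C_3\Lambda$ with $C_3$ large. If $\rho_\mu(f)\le5b$, then $\mathbb E[(X-t)_+\mid f]\le1/N$. If $\rho_\mu(f)>5b$, Jensen's inequality gives $\mathbb E[X_+\mid f]\le C\rho_\mu(f)$. Thus every $\mu\in\mathcal C$ satisfies
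$$\mathrm{KL}(P\|Q_\mu)\le C\Lambda H^2(P,Q_\mu)+C\int\rho_\mu1\{\rho_\mu>5b\}\,d\pi+\frac2N .$$
Apply this at $\hat\mu$ and use (10) and (11). ∎

### Proof of Lemma C.5

Fix $k\ge p/2$. It suffices to prove the bound at each such context length.

**Step 1 (conditioning).** Let $M^j_\omega$ be the Bayes predictor that also knows the center $j$. The predictor $M_{\pi_\omega}$ is the $L^2$ projection of $M_\omega^j$ onto functions of the prompt. By (4),
$$\mathbb E(M^j_\omega-M_{\pi_\omega})^2\le\mathbb E(M^j_\omega-M^{\hat\jmath}_\omega)^2\le4e^{-c\Lambda^2}.$$
We may therefore replace $M_{\pi_\omega}$ by $M^j_\omega$, losing a factor of two and an additive $e^{-c\Lambda^2}$.

Condition on $j$ and on which slab contains each context input. With probability at least $1/2$, every slab contains at least $cp$ inputs. Fix such an assignment and drop $j$ from the notation. Let $\mathbb P_0$ be the conditional law of the context when every $b_u$ is replaced by zero. Under $\mathbb P_0$, the data in different slabs are independent.

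Let $\mathcal D$ be the data outside $X_{q+1}$, and put
$$v_u=\Pr(u\mid\mathcal D),\qquad w_u=\mathbb E[\sigma_1\cdots\sigma_q\,1\{\text{the index is }u\}\mid\mathcal D].$$
These quantities do not depend on $\omega$. They satisfy $|w_u|\le v_u$ and $\sum_uv_u=1$.

**Step 2 (the weights $w_u$ are orthogonal).** We claim that
$$\mathbb E_0[w_uw_{u'}]=\frac V{|U|}1\{u=u'\},\qquad\text{where}\quad V\ge c\prod_{i=1}^q\frac{pa_i^2}{|U_i|}.\tag{12}$$
For $q=0$, this holds with $V=1$. For $q\ge1$, the weight $w_u$ is a product of independent factors $w_{i,u_i}$, one for each slab. Fix $i$, and let $u,u'\in U_i$.

Moving each input from cube $z$ to cube $z+z_0$ turns data generated by $(\sigma,u)$ into data generated by $(\sigma\chi_u(z_0),u)$. This preserves the law of the data and multiplies $w_{i,u}$ by $\chi_u(z_0)$. If $u\ne u'$, some $z_0$ has $\chi_u(z_0)\chi_{u'}(z_0)=-1$, so $\mathbb E_0[w_{i,u}w_{i,u'}]=0$. Similarly, multiplying the labels in cube $z$ by $\chi_{u'}(z)$ shifts the index by $u'$. Hence $\mathbb E_0w_{i,u}^2$ does not depend on $u$.

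Let $\Sigma=\sum_ty_t\varphi_{i,u}(x_t)$. Direct calculation, using $pa_i^2\le1$, gives
$$\mathbb E_0[w_{i,u}\Sigma]=\mathbb E_0[\sigma_i1\{u_i=u\}\Sigma]\ge\frac{cpa_i^2}{|U_i|},\qquad \mathbb E_0\Sigma^2\le pa_i^2+(pa_i^2)^2\le2pa_i^2 .$$
By Cauchy–Schwarz, $\mathbb E_0w_{i,u}^2\ge cpa_i^2/|U_i|^2$. This proves (12).

**Step 3 (linearizing the Bayes predictor).** Define
$$\mathsf L(b)=\exp\sum_{t\le k}\big(y_tb(x_t)-b(x_t)^2/2\big),\qquad \mathsf L_u^\pm=\frac{\mathsf L(b_u)\pm\mathsf L(-b_u)}2.$$
For a query $x\in X_{q+1}$, Bayes' rule gives $M_\omega=(S_1+S_2)/(Z_1+Z_2)$, where
$$S_1=\sum_uw_u\mathsf L_u^+b_u(x),\quad S_2=\sum_uv_u\mathsf L_u^-b_u(x),\quad Z_1=\sum_uv_u\mathsf L_u^+,\quad Z_2=\sum_uw_u\mathsf L_u^- .$$
The denominator $Z_1+Z_2$ is the density of the context law relative to $\mathbb P_0$.

Fix a small constant $\tau\le1/4$. Let $\mathcal E$ be the event that $|\mathsf L(\pm b_u)-1|\le\tau$ for all $u$, under both $\omega$ and $\omega'$. Since $p\delta^2\le\Lambda^{-2}$ and $\log|U|\le C\Lambda$, a Gaussian union bound gives $\mathbb P_0(\mathcal E)\ge1/2$. Define
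$$\|F\|_*^2=\mathbb E_0\Big[1_{\mathcal E}\int_{X_{q+1}}F^2\,dx\Big].$$
The event $\mathcal E$ depends only on the data in $X_{q+1}$. If the functions $F_u$ depend only on those data and the query, then (12) gives
$$\Big\|\sum_uw_uF_u\Big\|_*^2=\frac V{|U|}\sum_u\|F_u\|_*^2.\tag{13}$$

The term $S_2$ may be much larger than $S_1$, so we remove it by symmetry. Negating all labels in $X_{q+1}$ preserves $\mathbb P_0$, $\mathcal E$, $S_1$ and $Z_1$, and it negates $S_2$ and $Z_2$. Averaging over this reflection is a contraction for $\|\cdot\|_*$. It sends $M_\omega$ to
$$\overline M_\omega=\frac{S_1Z_1-S_2Z_2}{Z_1^2-Z_2^2}.$$
On $\mathcal E$, we have $|Z_1-1|\le\tau$, $|Z_2|\le\tau$ and $|S_2|\le\tau\delta$. Consequently,
$$|\overline M_\omega-S_1|\le3\tau|S_1|+2\tau\delta|Z_2|.$$
Let $S_\omega=\sum_uw_ub_u(x)$. By (13),
$$\|S_1\|_*\le(1+\tau)\delta\sqrt V,\qquad \|Z_2\|_*\le\tau\sqrt V,\qquad \|S_1-S_\omega\|_*\le\tau\delta\sqrt V .$$
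Therefore $\|\overline M_\omega-S_\omega\|_*\le6\tau\delta\sqrt V$. The same holds for $\omega'$.

**Step 4 (separation).** Let $\Delta_j$ be the fraction of the signs attached to center $j$ on which $\omega$ and $\omega'$ differ. By (13), $\|S_\omega-S_{\omega'}\|_*^2\ge c_2V\delta^2\Delta_j$, with $c_2$ independent of $\tau$.

On $\mathcal E$, both context laws have density at least $1/2$ relative to $\mathbb P_0$. Hence, conditionally on $j$ and the slab assignment,
$$\begin{aligned}\mathbb E_\omega(M-M_\omega)^2+\mathbb E_{\omega'}(M-M_{\omega'})^2&\ge\tfrac14\|M_\omega-M_{\omega'}\|_*^2\ge\tfrac14\|\overline M_\omega-\overline M_{\omega'}\|_*^2\\&\ge\tfrac14V\delta^2\big(\tfrac12c_2\Delta_j-144\tau^2\big).\end{aligned}$$
The number $V$ does not depend on $j$, and the average of $\Delta_j$ is at least $1/8$. Choose $\tau$ with $144\tau^2\le c_2/32$. Averaging over $j$ and over the slab assignment, and applying (12), proves the lemma. ∎
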